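# How Much Vertex Exploration Do Disjunctive Cutting Planes Need in Bilinear Programming?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The disjunctive cutting plane algorithm of Rahimian and Mehrotra solves a bilinear program to $\epsilon$-optimality by generating cuts at all vertices whose objective values are within a width $\gamma>0$ of the current bound. We ask how small this width may be, allowing a nonincreasing width $\gamma_t$ at iteration $t$. Suppose that each disjunction supplies two cuts: the Euclidean deepest cut, and a deepest cut for a norm stretched along the objective. We prove that the algorithm then stops on every bilinear program with a bounded lifted relaxation if and only if $\sum_t\gamma_t=\infty$. Necessity also holds for the original rule of one cut per disjunction. It rests on a single rational instance in eight variables, on which the original algorithm with Euclidean cuts takes $\Theta(1/\gamma)$ iterations as $\gamma\to0$ and never stops when $\gamma=0$. With one Euclidean cut per disjunction, we prove that $\sum_t\gamma_t^3=\infty$ is sufficient.

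**Keywords:** Bilinear programming, Disjunctive programming, Cutting planes, Vertex exploration, Iteration complexity

## 1 Introduction

We consider a bilinear program in the lifted form
$$\min\{f(\xi)\mid \xi=(x,y,W)\in\mathcal K,\ W=xy^\top\}, \tag{BLP}$$
where $x\in\mathbb R^n$, $y\in\mathbb R^m$, $f$ is linear, and $\mathcal K$ is a polytope. Each linear inequality of $\mathcal K$ represents a bilinear constraint on $(x,y)$.

Saxena et al. (2010) derive disjunctive cuts (Balas, 1998) for nonconvex quadratic constraints from secant inequalities, and Fampa and Lee (2018) adapt these cuts to (BLP). Rahimian and Mehrotra (2024) obtain a finite algorithm by *vertex exploration*: they generate cuts at every vertex whose value is within $\gamma>0$ of the current bound. This device is due to Owen and Mehrotra (2001), who also give an integer program on which cutting only the optimal vertex converges to a wrong value. Bienstock et al. (2020) prove convergence of a closure that cuts at all vertices.

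These convergence proofs use compactness and give no rate. Rahimian and Mehrotra (2024, Section 4.4) observe that a small $\gamma$ makes iterations cheaper but may slow convergence, and their evidence against $\gamma=0$ is numerical. Bounds on cutting plane proofs and ranks, such as those of Basu et al. (2023) and Bhardwaj and Narayanan (2026), do not involve an exploration width. We know of no earlier bound on the number of iterations in terms of $\gamma$.

We therefore ask: *how fast may the exploration width decrease without losing finite convergence?* For nonincreasing widths $\gamma_t$, we prove the following.

- With one additional cut per disjunction, the algorithm stops once $\sum_{t<T}\min\{\gamma_t,\epsilon\}$ exceeds an explicit constant. With only the Euclidean deepest cut, the same holds for the sum of the cubes (Theorem 1).
- For each fixed norm, there is one instance on which the algorithm, run with the standard bases, cannot stop before the sum of the widths exceeds a positive constant. Further separating cuts from the same disjunctions do not help (Theorem 2).
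- For the two-cut algorithm, $\sum_t\gamma_t=\infty$ is thus necessary and sufficient for stopping on all instances (Theorem 3).

The lower bound is the main step. Its instance is chosen before the widths, so the slow progress cannot come from data tuned to $\gamma$. Instead, the relaxation records the current width in the position of a vertex. When that vertex is explored, its cut moves the vertices that must eventually be cut just beyond the reach of the exploration.

Section 2 describes the algorithm. Section 3 proves the upper bounds, and Section 4 proves the lower bound. Section 5 derives the threshold, and Section 6 concludes.

**Notation and Definitions:** The Euclidean norm, with the Frobenius norm on $W$, is $\|\cdot\|$. Let $D>0$ be the diameter of $\mathcal K$, and let $R=\max_{\xi\in\mathcal K}\|(x,y)\|$. Consider a norm, a nonempty compact convex set $\mathcal P$, and a point $\hat\xi\notin\mathcal P$. A *deepest cut* is a closed halfspace that contains $\mathcal P$ and is as far from $\hat\xi$ as $\mathcal P$ is. Its boundary contains every point of $\mathcal P$ nearest to $\hat\xi$. Numbered references to Rahimian and Mehrotra (2024) follow the preprint.

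## 2 The Algorithm with a Variable Exploration Width

### 2.1 Disjunctions

Fix orthonormal bases $\{u_i\}$ of $\mathbb R^n$ and $\{v_j\}$ of $\mathbb R^m$. For a pair $(i,j)$, define
$$s=\frac{u_i^\top x+v_j^\top y}{2},\qquad d=\frac{u_i^\top x-v_j^\top y}{2},\qquad \sigma=u_i^\top Wv_j-s^2+d^2 .$$
The *violation* of the pair is $|\sigma|=|u_i^\top(W-xy^\top)v_j|$. A point of $\mathcal K$ is *$\epsilon$-feasible* if all its violations are at most $\epsilon$.

Let $\hat\xi$ be a vertex of a polytope $S\subseteq\mathcal K$. Split the range $[\underline s,\overline s]$ of $s$ over $S$ at $\hat s=s(\hat\xi)$, and split the range of $d$ at $d(\hat\xi)$. Each choice of an $s$-interval $[b,b']$ and a $d$-interval $[c,c']$ gives a term
$$\{\xi\in S\mid s\in[b,b'],\ d\in[c,c'],\ -(d-c)(c'-d)\le\sigma\le(s-b)(b'-s)\}. \tag{1}$$
Let $\mathcal D$ be the union of the four terms, and let $\mathcal P=\operatorname{conv}(\mathcal D)$. This is the disjunction of Rahimian and Mehrotra (2024, equation (8) and Construction 1). It contains every feasible point of $S$. If $\sigma(\hat\xi)\ne0$, then $\hat\xi\notin\mathcal D$, and hence the vertex $\hat\xi$ is not in $\mathcal P$. Define
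$$h_-=\sigma-(\hat s-s)(s-\underline s),\qquad h_+=\sigma-(s-\hat s)(\overline s-s). \tag{2}$$

**Lemma 1.**

1. *Every point of $\mathcal D$ satisfies $\min\{h_-,h_+\}\le0$. Every point of $S$ with $\sigma>0$ and $h_-h_+=0$ belongs to $\mathcal D$.*
2. *If $|\sigma(\hat\xi)|>\epsilon$, then $\|\xi-\hat\xi\|\ge\epsilon/(1+2R)$ for all $\xi\in\mathcal D$.*

*Proof.* The first assertion follows from the upper bound on $\sigma$ in (1). If $\sigma>0$ and $h_+=0$, then $s\in[\hat s,\overline s]$, and that upper bound holds for this interval. The lower bound holds for a $d$-interval containing $d$, because it is then nonpositive. The case $h_-=0$ is the same.

For the second part, suppose that $\sigma(\hat\xi)>\epsilon$. The function
$$\sigma-(s-b)(b'-s)=u_i^\top Wv_j+d^2-(b+b')s+bb'$$
exceeds $\epsilon$ at $\hat\xi$ and is nonpositive on the term (1). On $\mathcal K$, both $s$ and $d$ are $(1/\sqrt2)$-Lipschitz and at most $R/\sqrt2$ in absolute value. Hence the displayed function is $(1+2R)$-Lipschitz on $\mathcal K$. If $\sigma(\hat\xi)<-\epsilon$, use the lower bound in (1) instead. □

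### 2.2 Widths and Cut Rules

Throughout the paper, $\epsilon>0$ and $\gamma_0\ge\gamma_1\ge\dots\ge0$.

**Algorithm 1.** Set $S^0=\mathcal K$. For $t=0,1,\dots$:

1. If $S^t=\emptyset$, stop and report infeasibility. Otherwise, let $\underline z^t=\min_{S^t}f$, and let $\Omega^t$ be the set of vertices of $S^t$ with $f\le\underline z^t+\gamma_t$.
2. If an $\epsilon$-feasible point of $\Omega^t$ has $f\le\underline z^t+\epsilon$, stop and output it.
3. For each $\hat\xi\in\Omega^t$ and each pair whose violation at $\hat\xi$ exceeds $\epsilon/4$, form $\mathcal P$ over $S^t$. If $\mathcal P=\emptyset$, stop and report infeasibility. Otherwise, generate finitely many inequalities, each valid for $\mathcal P$ and violated by $\hat\xi$.
4. Add all generated inequalities to $S^t$ to obtain $S^{t+1}$.

Algorithm 2 of Rahimian and Mehrotra (2024) is the case of a constant width and the *one-cut rule*, which generates a deepest cut for a fixed norm.

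Put $\bar\gamma_t=\min\{\gamma_t,\epsilon\}$. When $\gamma_t>0$, define the *stretched norm*
$$\|\xi\|_{(t)}=\|\xi\|+D\,|f(\xi)|/\bar\gamma_t .$$
The *two-cut rule* generates the Euclidean deepest cut and, if $\gamma_t>0$, a deepest cut for $\|\cdot\|_{(t)}$. The second cut requires one more projection onto the same set $\mathcal P$.

## 3 Sufficient Exploration

Define
$$r=\min\{D,\ \epsilon/(1+2R)\},\qquad \Gamma=D\|f\|+\epsilon,$$
where $\|f\|$ is the norm of the coefficient vector of $f$. Fix $\xi_0\in\mathcal K$, and set
$$\lambda_t=\frac{\bar\gamma_t}{2D^2},\qquad F_t(\xi)=f(\xi)-\lambda_t\|\xi-\xi_0\|^2,\qquad \mu_t=\min_{S^t}F_t .$$
Using farthest points to find well-exposed points goes back to Straszewicz (1935). Bhardwaj and Narayanan (2026) use a convex potential in a related way to bound the split rank.

**Lemma 2.** *Suppose that iteration $t$ is completed, $\gamma_t>0$, and $S^{t+1}\neq\emptyset$. Then*
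$$\mu_{t+1}-\mu_t\ge\frac{\bar\gamma_t}{200}\Big(\frac rD\Big)^4 \tag{3}$$
*if Step 3 includes a deepest cut for $\|\cdot\|_{(t)}$, or if it includes the Euclidean deepest cut and $\dim\mathcal K=2$. If it includes the Euclidean deepest cut, then in any dimension*
$$\mu_{t+1}-\mu_t\ge\frac{\bar\gamma_t^3}{32\Gamma^2}\Big(\frac rD\Big)^4. \tag{4}$$

*Proof.* We drop the index $t$ from $F,\lambda,\mu,\bar\gamma$. Take $\xi'\in S^{t+1}$, and put $\theta=F(\xi')-\mu\geq 0$. Since $F_{t+1}\ge F_t$, it suffices to bound $\theta$ from below. Both right-hand sides are at most $\lambda r^2/2$, so assume that $\theta<\lambda r^2/2$.

Write $\xi'=\sum_k\pi_k\xi_k$ as a convex combination of vertices of $S^t$. Expanding the squares gives
$$\sum_k\pi_k\big(F(\xi_k)-\mu+\lambda\|\xi_k-\xi'\|^2\big)=\theta .$$
Thus some vertex $\hat\xi$ satisfies
$$\mu\le F(\hat\xi)\le\mu+\theta,\qquad \|\hat\xi-\xi'\|\le\sqrt{\theta/\lambda}<r. \tag{5}$$
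Because $\mu\le\underline z^t$, we have $f(\hat\xi)\le\underline z^t+\theta+\lambda D^2\le\underline z^t+\bar\gamma$. The algorithm did not stop, so some violation at $\hat\xi$ exceeds $\epsilon$, and Step 3 treats the corresponding set $\mathcal P$.

The function $\ell(\xi)=F(\xi)+\lambda\|\xi-\hat\xi\|^2$ is affine. By Lemma 1, it is at least $\mu+\lambda r^2$ on $\mathcal D$, and hence on $\mathcal P$. Also, $\ell(\hat\xi)\le\mu+\theta$. Therefore, for all $q\in\mathcal P$,
$$\lambda r^2/2\le\ell(q)-\ell(\hat\xi)\le|f(q-\hat\xi)|+2\lambda D\|q-\hat\xi\|. \tag{6}$$
The point $\xi'$ satisfies every generated cut. If one of them is a deepest cut for some norm, then $\xi'$ is at least as far from $\hat\xi$ in that norm as $\mathcal P$ is.

*Stretched cut.* The right-hand side of (6) equals $2\lambda D\|q-\hat\xi\|_{(t)}$. Hence $\|\xi'-\hat\xi\|_{(t)}\ge r^2/(4D)$. By (5), $|f(\xi'-\hat\xi)|\le\theta+2\lambda D\sqrt{\theta/\lambda}$, so
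$$\|\xi'-\hat\xi\|_{(t)}\le2\sqrt{\theta/\lambda}+\frac{\theta}{2\lambda D}\le\frac52\sqrt{\theta/\lambda}.$$
Thus $\theta\ge\lambda r^4/(100D^2)$, which gives (3).

*Euclidean cut.* The right-hand side of (6) is at most $(\Gamma/D)\|q-\hat\xi\|$. Hence $\sqrt{\theta/\lambda}\ge\lambda r^2D/(2\Gamma)$, which gives (4).

*Euclidean cut in the plane.* Let $L$ be the boundary line of the cut in the plane of $\mathcal K$, and let $q\in L$ be the projection of $\hat\xi$ onto $\mathcal P$. By (5), the points $\xi'$ and $q$ lie in the open disc of radius $r$ about $\hat\xi$. The endpoints of the segment $\mathcal P\cap L$ belong to $\mathcal D$, so they lie outside this disc. Hence the part of $L$ inside the disc is contained in $\mathcal P$, and the segment $[\hat\xi,\xi']$ meets $\mathcal P$. However, $\ell\le\mu+2\theta<\mu+\lambda r^2$ at both ends of this segment. This contradiction shows that $\theta\ge\lambda r^2/2$. □

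**Theorem 1.** *Let $\mathcal K$ be a polytope, and let the widths be nonincreasing. Suppose that Algorithm 1 completes iterations $0,\dots,T-1$ and that $S^T\ne\emptyset$.*

1. *If Step 3 includes a deepest cut for $\|\cdot\|_{(t)}$ whenever $\gamma_t>0$, then $\sum_{t<T}\bar\gamma_t\le200\,\Gamma(D/r)^4$.*
2. *If Step 3 always includes the Euclidean deepest cut, then $\sum_{t<T}\bar\gamma_t^3\le32\,\Gamma^3(D/r)^4$. If also $\dim\mathcal K=2$, then the bound in part 1 holds.*

*Proof.* We have $\mu_0\ge\min_{\mathcal K}f-\epsilon/2$ and $\mu_T\le\max_{\mathcal K}f$, so $\mu_T-\mu_0\le\Gamma$. Sum the inequalities of Lemma 2, which hold trivially when $\gamma_t=0$. □

## 4 Necessary Exploration

In this section $n=m=4$, and the bases are the standard ones. We fix a norm and assume that Step 3 always includes a deepest cut for it. The relaxation will be an affine copy of a polygon in coordinates $(p,z)$, and the objective will be the height $z$.

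### 4.1 The Instance

The instance depends on a large perfect square $N=\nu^2$ and a small rational $\delta>0$, chosen in this order in Section 4.2.

**Construction 1.** Let $\Pi$ be the quadrilateral with vertices
$$\big(0,-9/(2N)\big),\qquad\big(\pm(2N+9),1\big),\qquad(0,2).$$
We call its lower edges, which lie on $|p|=9+2Nz$, the *walls*. Put
$$A=\frac{14N-2}{9},\qquad B=\frac{N(6N+17)}{4N+9},\qquad g=p+9+2Nz .$$
Thus $g\ge0$ on $\Pi$, with equality on the left wall. Define the affine functions
$$\begin{aligned}
s_1&=p+(N+1)z, & d_1&=\tfrac43(s_1-1), & w_1&=(3N+10)s_1-(3N+9)(N+1)z+A(1-s_1),\\
s_2&=p+Nz, & d_2&=\nu z, & w_2&=-(N+9)s_2+N(1-2z)+Bg .
\end{aligned}$$
Define an affine map $\Phi:(p,z)\mapsto(x,y,W)$ by
$$(x_1,y_1,W_{11})=\big(7(s_1+d_1),\,7(s_1-d_1),\,49w_1\big),\qquad(x_2,y_2,W_{22})=(s_2+d_2,\,s_2-d_2,\,w_2).$$
The triples with indices 3 and 4 are obtained from those with indices 1 and 2, respectively, by replacing $p$ with $-p$. For $i\ne j$, set $W_{ij}=\frac z2x_i^*y_j^*$, where $x^*,y^*$ are the values of $x,y$ at $(0,2)$. Finally, let
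$$\mathcal K=\Phi\big(\{(p,z)\in\Pi\mid z\ge\delta|p|/20\}\big),\qquad f=\frac{x_2-y_2}{2\nu}=z .$$

The map $\Phi$ is injective, since $x_2$ and $y_2$ determine $(p,z)$. We identify the plane with its image, so the fixed norm induces a norm on the plane.

Put $\sigma_i=w_i-s_i^2+d_i^2$ for $i=1,2$. The functions $(s,d,\sigma)$ of the pair $(2,2)$ are $(s_2,d_2,\sigma_2)$. Those of the pair $(1,1)$ are $(7s_1,7d_1,49\sigma_1)$. This scaling does not change the sets (1), so we form $h_\pm$ from $s_1$ and $\sigma_1$.

Every relaxation considered below is contained in $\Pi$ and contains the points $(\pm(2N+9),1)$. The ranges of $s_1$ and $s_2$ are therefore $[-N-8,\,3N+10]$ and $[-N-9,\,3N+9]$. Expanding (2) gives the two identities for which the instance is designed:
$$\text{pair }(1,1):\qquad h_+=(3N+9)\big(\hat s-(N+1)z\big)+(1-s_1)\big(A+\hat s+\tfrac{16}9(1-s_1)\big), \tag{7}$$
$$\text{pair }(2,2):\qquad h_-=N(1-z)(1-\hat s-z)+(B-\hat s)\,g . \tag{8}$$

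**Lemma 3.** *The only feasible point of the instance is $(0,2)$. Its optimal value is therefore 2.*

*Proof.* Evaluate (7) and (8) at $(0,2)$, with $\hat s=2N+2$ and $\hat s=2N$, respectively. The left-hand sides are then $\sigma_1$ and $\sigma_2$. The right-hand sides vanish by the choice of $A$ and $B$. The remaining equations $W_{ij}=x_iy_j$ hold by symmetry or by definition.

Conversely, a feasible point satisfies $x_2y_4=x_4y_2=2(N^2-N)z$. The first equation gives $pz=0$, and hence $p=0$ in $\mathcal K$. The second then gives $z\in\{0,2\}$. The origin is infeasible because $\sigma_2(0,0)>0$. □

### 4.2 Choice of Constants and Technical Results

Set $\epsilon=59N$ and $\mathcal R=[-10,10]\times[0,\delta]$. A point is *near* $\hat p$ if $|p-\hat p|\le4N\delta$ and $0\le z\le\delta$. Up to reflection, cuts will be generated only in the three cases of Table 1.

**Table 1:** Limiting data as $N\to\infty$, at $z=0$ and $\hat s=\hat p$.

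| Pair $(i,i)$ | $\hat p$ | $e_i(p)=\lim\sigma_i/N$ | Root $p_-$ of $\lim h_-/N$ | Root $p_+$ of $\lim h_+/N$ |
|---|---|---|---|---|
| $(1,1)$ | $0$ | $(13p+14)/9$ | $-7/11$ | $1$ |
| $(1,1)$ | $1$ | $(13p+14)/9$ | $-5/22$ | $41/14$ |
| $(2,2)$ | $1$ | $(p+29)/2$ | $-9$ | $7$ |

**Lemma 4.** *For every sufficiently large $N$, and then every sufficiently small $\delta$, the following hold.*

1. *The pairs with violation above $\epsilon/4$ are exactly $(1,1),(3,3)$ at points near $0$, exactly $(1,1),(2,2)$ at points near $1$, and exactly $(3,3),(4,4)$ at points near $-1$. None of these points is $\epsilon$-feasible.*
2. *Take a row of Table 1, and let $\hat s$ be the value of $s_i$ at a point near $\hat p$. Along any $\delta$-Lipschitz graph $z=z(p)$ in $\mathcal R$, the function $h_-$ strictly increases and $h_+$ strictly decreases. On $\mathcal R$, the sign of $h_-$ is that of $p-p_-$ when $|p-p_-|\ge0.01$, and the sign of $h_+$ is that of $p_+-p$ when $|p-p_+|\ge0.01$. Moreover, $\sigma_i>0$ on $\mathcal R$ when $p_--0.01\le p\le p_++0.01$.*

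*Proof.* First put $z=0$ and $\hat s=\hat p$. The functions $\sigma_i/N$, $h_-/N$ and $h_+/N$ are polynomials in $p$ of degree at most two. Their coefficients converge to those of
$$e_i(p),\qquad e_i(p)-(\hat p-p),\qquad e_i(p)-3(p-\hat p),$$
respectively. The last two have the roots listed in Table 1, and their slopes are at least $3/2$ and at most $-14/9$, respectively.

At $p=-1,0,1$, the violations of $(1,1)$, divided by $N$, tend to $49/9$, $686/9$ and $147$. Those of $(2,2)$ tend to $14$, $14.5$ and $15$. The thresholds are $\epsilon/(4N)=14.75$ and $\epsilon/N=59$. The off-diagonal violations at $z=0$ do not depend on $N$.

Thus, for large $N$, all asserted threshold and sign conditions hold strictly at $z=0$. So do the inequalities $\partial_ph_->N$ and $\partial_ph_+<-N$ on $[-10,10]$. Fix such an $N$. These are finitely many strict polynomial inequalities on compact sets, and a point near $\hat p$ has $|\hat s-\hat p|\le6N\delta$. Hence they persist for small $\delta$. Monotonicity follows once also $\delta|\partial_zh_\pm|<N$ on $\mathcal R$. □

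Fix $N>200$ as in Lemma 4, and so large that
$$N\le\frac{(3N+9)(N+1)}{A+\tau}\le2N\qquad\text{for all }|\tau|\le3. \tag{9}$$
This is possible because the middle term, divided by $N$, tends to $27/14$. Then fix a rational $\delta$ as in Lemma 4 with $4N\delta\le1$. We also take $\delta$ so small that, in the induced norm, $(0,\delta)$ is shorter than every vector $(p,z)$ with $|p|\ge1/2$.

Call a relaxation *shallow* if it has the form $\{(p,z)\in\Pi\mid z\ge\varphi(p)\}$, where

- $\varphi\ge0$ is even, convex, piecewise linear and $\delta$-Lipschitz, and
- the graph of $\varphi$ meets the walls at a height $H(\varphi)\le\delta$.

The part of this graph between the walls is the *floor*. It lies in $\mathcal R$. The next lemma shows that each disjunction replaces an arc of the lower boundary by its chord.

**Lemma 5.** *Let $S$ be shallow, take a row of Table 1, and let $\hat\xi$ be a vertex of $S$ near $\hat p$. For the pair $(2,2)$, put $Z=1-s_2(\hat\xi)$ and assume that $Z\le\delta$.*

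*There are points $E_-,E_+\in\mathcal R$ on the lower boundary of $S$, with abscissae within $0.01$ of $p_-,p_+$, such that the cuts generated for this vertex and pair remove exactly the points of $S$ strictly below the line $E_-E_+$. Moreover:*

1. *$E_+$ is the zero of $h_+$ on the floor.*
2. *For the pair $(1,1)$, $E_-$ lies on the floor.*
3. *For the pair $(2,2)$, if $Z\le H(\varphi)$, then $E_-$ lies on the floor at a height of at least $Z$. Otherwise, $E_-$ is the point of the left wall at height $Z$.*

*The reflected statements hold for the pairs $(3,3)$ and $(4,4)$.*

*Proof.* By Lemma 4, $h_+$ has a unique zero $E_+$ on the floor. For the pair $(1,1)$, the same is true of $h_-$, and we call its zero $E_-$.

For the pair $(2,2)$, identity (8) reads
$$h_-=N(1-z)(Z-z)+(B-\hat s)g,$$
where $B>\hat s$. If $Z\le H(\varphi)$, then $h_-\le0$ at the left end of the floor. Hence $h_-$ has a zero $E_-$ on the floor, and $g\ge0$ forces its height to be at least $Z$. If $Z>H(\varphi)$, let $E_-$ be the point of the left wall at height $Z$, where again $h_-=0$.

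In all cases, Lemma 4 gives the stated abscissae and shows that $\sigma_i>0$ at $E_\pm$. By Lemma 1, the chord $[E_-,E_+]$ lies in $\mathcal P$.

The lower boundary of $S$ is the graph of a convex function with a kink at $\hat\xi$, strictly between $E_-$ and $E_+$. Thus $\hat\xi$ is strictly below the line $E_-E_+$, and this line meets $S$ exactly in the chord. The slope of the chord is at most $\delta$ in absolute value, because its horizontal length exceeds 1.

Let $\xi\in S$ lie strictly below the line. It lies between the chord and the graph of $\varphi$, both of which pass through $E_+$. Hence the segment $[\xi,E_+]$ has slope at most $\delta$ in absolute value, and Lemma 4 gives $h_+(\xi)>0$. If $E_-$ is on the floor, the same argument gives $h_-(\xi)>0$. Otherwise, $\xi$ has height less than $Z$, and (8) gives $h_-(\xi)>0$. By Lemma 1, $\xi\notin\mathcal D$. So $\mathcal P$ lies on or above the line.

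Any segment from $\hat\xi$ to a point of $S$ on or above the line meets the chord, which lies in $\mathcal P$. This has two consequences.

First, an inequality valid for $\mathcal P$ and violated by $\hat\xi$ removes no point of $S$ on or above the line.

Second, every point $q\in\mathcal P$ nearest to $\hat\xi$ lies on the chord. The vertical distance from $\hat\xi$ to the chord is at most $\delta$, whereas the horizontal distances to $E_\pm$ exceed $1/2$. By the choice of $\delta$, the point $q$ is not an endpoint. The boundary of a deepest cut contains $q$, and therefore contains the whole chord. This cut removes every point strictly below the line.

The argument uses no symmetry of the norm, so it also applies to the reflected cases. □

### 4.3 The Lower Bound

**Theorem 2.** *Fix a norm on the space of $(x,y,W)$ with $n=m=4$. There are a rational instance of (BLP) with optimal value 2 and $\dim\mathcal K=2$, a tolerance $\epsilon>0$, and a constant $c>0$ with the following property.*

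*Run Algorithm 1 with the standard bases, any nonincreasing widths, and any rule in Step 3 that always includes a deepest cut for the fixed norm. If $\gamma_0+\dots+\gamma_t\le c$, then iteration $t$ is completed, no point of $\Omega^t$ is $\epsilon$-feasible, and $\underline z^t<1$.*

*Proof.* Use Construction 1 with the constants chosen above, and put $c=\delta/(20N)$. We prove by induction, as long as the widths sum to at most $c$, that $S^t$ is shallow, with a function $\varphi_t$ satisfying
$$H(\varphi_t)\le\delta/2+10N\sum_{k<t}\gamma_k. \tag{10}$$
We also prove that $\varphi_t$ has one of two types. Let $O_t=(0,\varphi_t(0))$.

*Type A.* The function $\varphi_t$ is affine on $[0,8]$, with slope greater than $2\gamma_t$.

*Type B.* Here $t\ge1$, and the floor has exactly one vertex $V_t=(p_t,z_t)$ with $0<p_t<8$. It is the point $E_+$ for the vertex $O_{t-1}$ and the pair $(1,1)$. With $\Delta_t=z_t-\varphi_{t-1}(0)$,
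$$\Delta_t>\gamma_t,\qquad z_t-\varphi_t(0)\ge\Delta_t/5,\qquad\varphi_t(8)-z_t\ge\Delta_t. \tag{11}$$

The initial function $\varphi_0=\delta|p|/20$ has type A and satisfies (10).

In type B, the position of $V_t$ records $\Delta_t$. Indeed, (7) vanishes at $V_t$ for $\hat s=(N+1)\varphi_{t-1}(0)$. Both $|\hat s|$ and $|1-s_1(V_t)|$ are at most 1, so (9) gives
$$N\Delta_t\le1-s_1(V_t)\le2N\Delta_t. \tag{12}$$
Since $\Delta_t\le z_t\le\delta$, the vertex $V_t$ is near 1.

In both types, $O_t$ is the unique optimal vertex. The type conditions exclude from $\Omega^t$ all vertices except $O_t$ and, in type B, $V_t$ and its reflection. By Lemma 4, none of these is $\epsilon$-feasible. Lemma 5 will apply to every disjunction used, so each set $\mathcal P$ is nonempty and the iteration is completed. We distinguish two cases.

**Case 1. $\Omega^t=\{O_t\}$.** By Lemma 4, the pairs used are $(1,1)$ and $(3,3)$. By Lemma 5, they add one chord and its reflection. Let $V_{t+1}=(p_{t+1},z_{t+1})$ be the right endpoint of the first chord, and let $-a$ be the abscissa of its left endpoint. Then $|p_{t+1}-1|\le0.01$ and $|a-7/11|\le0.01$. Put $\Delta_{t+1}=z_{t+1}-\varphi_t(0)$.

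In type A, the slope condition gives $\Delta_{t+1}>\gamma_t$. In type B, observe from (2) that $h_+$ is nondecreasing in $\hat s$. Since $\varphi_t(0)\ge\varphi_{t-1}(0)$, the new function $h_+$ is nonnegative at $V_t$. Hence $p_{t+1}\ge p_t$. As $V_t\notin\Omega^t$, we get
$$\Delta_{t+1}\ge z_t-\varphi_t(0)>\gamma_t.$$
So $\Delta_{t+1}>\gamma_{t+1}$ in both types, and $\varphi_t$ is affine on $[p_{t+1},8]$.

Evenness and convexity give $\varphi_t(-a)\le\varphi_t(0)+(a/p_{t+1})\Delta_{t+1}$. The chord therefore has positive slope, and between $0$ and $p_{t+1}$ it rises by at least
$$\frac{p_{t+1}-a}{p_{t+1}+a}\,\Delta_{t+1}\ge\frac{\Delta_{t+1}}5.$$
The new floor follows this chord on $[0,p_{t+1}]$ and is unchanged to its right. By convexity, $\varphi_t(8)-z_{t+1}\ge\Delta_{t+1}$. Thus $\varphi_{t+1}$ has type B, and $H(\varphi_{t+1})=H(\varphi_t)$.

**Case 2. The type is B, and $V_t\in\Omega^t$.** Now $z_t-\varphi_t(0)\le\gamma_t$, so (11) gives
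$$\gamma_t<\Delta_t\le5\gamma_t.$$
Since $s_2=s_1-z$, the number $Z=1-s_2(V_t)$ equals $z_t+1-s_1(V_t)$. By (12) and (10),
$$z_t+N\gamma_t<Z\le H(\varphi_t)+10N\gamma_t\le\delta. \tag{13}$$
Lemma 5 therefore applies to $V_t$ and the pair $(2,2)$. It gives a chord over an interval $[-a,b]$, where $|a-9|\le0.01$ and $|b-7|\le0.01$. The pair $(4,4)$ gives the reflected chord. All other chords generated in this iteration lie over subintervals of $[-3,3]$, so they are redundant by convexity.

Let $\psi$ be the even convex function whose graph is the lower boundary of $S^t$, including the walls. Lemma 5 gives $\psi(a)\ge Z$. By convexity and (13),
$$\frac{\psi(a)-\psi(b)}{a+b}\ \ge\ \frac{a-b}{(a-p_t)(a+b)}\big(\psi(a)-z_t\big)\ \ge\ \frac{Z-z_t}{100}\ >\ 2\gamma_t .$$
The left-hand side is the slope of the reflected chord. As this slope is positive, the reflected chord forms the new floor on $[0,a]\supset[0,8]$. Hence $\varphi_{t+1}$ has type A. Lemma 5 also gives $H(\varphi_{t+1})=\max\{H(\varphi_t),Z\}$, so (13) proves (10) for $t+1$.

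In both cases the added lines are $\delta$-Lipschitz and occur in reflected pairs, so $S^{t+1}$ is shallow. This completes the induction. Finally, $\underline z^t=\varphi_t(0)\le\delta<1$. □

## 5 The Exploration Threshold

### 5.1 Main Result

**Theorem 3.** *Let $\gamma_0\ge\gamma_1\ge\dots\ge0$. Algorithm 1 with the two-cut rule stops for every instance of (BLP) with bounded $\mathcal K$, every choice of orthonormal bases, and every $\epsilon>0$ if and only if*
$$\sum_{t=0}^\infty\gamma_t=\infty.$$
*Divergence is also necessary for the one-cut rule with any fixed norm. For the Euclidean one-cut rule, $\sum_t\gamma_t^3=\infty$ is sufficient.*

*Proof.* Replacing $\gamma_t$ by $\min\{\gamma_t,\epsilon\}$ preserves the divergence of either series. Both sufficiency statements thus follow from Theorem 1.

Suppose that $\sum_t\gamma_t<\infty$. Take the instance of Theorem 2 for the fixed norm, which is the Euclidean norm in the case of the two-cut rule. Multiply its objective by a positive integer $M$ with $\sum_t\gamma_t\le Mc$. The sets $\Omega^t$ are then those for the original objective and the widths $\gamma_t/M$. By Theorem 2, they contain no $\epsilon$-feasible point, and the algorithm never stops. Its lower bound stays below $M$, while the optimal value is $2M$. □

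For example, with the two-cut rule, the widths $\gamma_t=(t+1)^{-a}$, $a\ge0$, work on all instances exactly when $a\le1$. For a constant width, we obtain the exact order of the number of iterations of the unmodified algorithm on our instance.

**Corollary 1.** *There are a rational instance with $n=m=4$ and a tolerance $\epsilon>0$ for which Algorithm 2 of Rahimian and Mehrotra (2024), with the standard bases and the Euclidean norm, takes $\Theta(1/\gamma)$ iterations as $\gamma\to0^+$. With $\gamma=0$, it never stops, and its lower bound stays more than 1 below the optimal value.*

*Proof.* Theorem 2 gives the lower bound and the statement for $\gamma=0$. Since $\dim\mathcal K=2$, Theorem 1 gives the upper bound. □

### 5.2 Discussion

Theorem 2 allows any number of additional cuts, provided that each is valid for a disjunction used by the algorithm and is violated by the vertex for which that disjunction was formed. Better selection among these cuts therefore cannot remove the factor $1/\gamma$.

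The instance exploits the placement of the breakpoint $\hat s$ at the current vertex. Through (7), the height of the optimal vertex is recorded in the position of $V_t$. Through (8), that position determines how far the ends of the floor rise. The proof uses these identities exactly. It makes no claim about perturbed data, floating-point arithmetic, rounded breakpoints, or other families of cuts. All our bounds count iterations, and a single iteration may involve many vertices.

## 6 Conclusion

For nonincreasing widths and two cuts per disjunction, finite convergence on all bilinear programs with a bounded lifted relaxation is equivalent to divergence of the sum of the widths. One planar relaxation, with a rescaled objective, defeats every summable nonincreasing sequence. The same relaxation forces $\Theta(1/\gamma)$ iterations of the original algorithm with Euclidean cuts.

Two questions remain open. For a single Euclidean cut per disjunction and $\dim\mathcal K\ge3$, we have not closed the gap between the necessary condition $\sum_t\gamma_t=\infty$ and the sufficient condition $\sum_t\gamma_t^3=\infty$. We also do not know whether some summable sequence of widths that is not monotone works on every instance.

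## References

Balas, E. (1998). Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Appl. Math. 89*, 3–44.

Basu, A., M. Conforti, M. Di Summa, and H. Jiang (2023). Complexity of branch-and-bound and cutting planes in mixed-integer optimization. *Math. Program. 198*. arXiv:2003.05023.

Bhardwaj, A. and V. Narayanan (2026). A polynomial bound on split rank. arXiv:2611.16231.

Bienstock, D., C. Chen, and G. Muñoz (2020). Outer-product-free sets for polynomial optimization and oracle-based cuts. *Math. Program. 183*. arXiv:1610.04604.

Fampa, M. and J. Lee (2018). Efficient treatment of bilinear forms in global optimization. arXiv:1803.07625.

Owen, J. H. and S. Mehrotra (2001). A disjunctive cutting plane procedure for general mixed-integer linear programs. *Math. Program. 89*, 437–448.

Rahimian, H. and S. Mehrotra (2024). A finitely convergent disjunctive cutting plane algorithm for bilinear programming. *SIAM J. Optim. 34*.

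Saxena, A., P. Bonami, and J. Lee (2010). Convex relaxations of non-convex mixed integer quadratically constrained programs: Extended formulations. *Math. Program. 124*, 383–411.

Straszewicz, S. (1935). Über exponierte Punkte abgeschlossener Punktmengen. *Fund. Math. 24*, 139–143.
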